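\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}

\title{Neyman inference under convergent interference,\\ without anonymity or smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design-based central limit theorems for dense interference typically require each outcome to respond only slightly to the treatment of any other single unit. This excludes binary outcomes, and the resulting variances need not be estimable. In this paper, we show that convergence in the sense of graph limits can replace smoothness. To any population whose spillovers are monotone, or differences of bounded monotone functions, we attach a weighted graph of Shapley values. Suppose that these graphs are dominated by a sequence converging in cut norm, and that the treatment probability is drawn from any density. Then the difference in means is asymptotically normal around the realized average direct effect, with the variance of an experiment without interference. Neyman's interval is therefore valid, with no exposure mapping and no network data. Likewise, inference based on a sparse network remains valid when convergent interference is left out of the model. We also find where these conclusions end. Without convergence, Shapley values of order $o(\log n/n)$ suffice, while $O(\log n/n)$ does not. Under anonymous interference with comparable, growing degrees, we characterize the graphs on which Neyman's interval is valid.
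\end{abstract}

\section{Introduction}

A randomized experiment is usually summarized by a difference in means and the confidence interval of \citet{neyman}. The justification for this interval assumes that no unit is affected by the treatment of another. When units interact through a sparse network, the variance can be corrected using that network \citep{aronow,leung}. Many forms of interference are not sparse, however. Prices, social norms and competition for a fixed number of jobs tie each unit to a large part of the population, through links that the analyst does not observe.

\citet{park} recently showed that graph limits give a design-based central limit theorem for dense interference. Their result has three limitations. Interference must be anonymous, so that it acts through the fraction of treated neighbors. Outcomes must be smooth in that fraction. Finally, the limiting variance involves unknown derivatives and comes without an estimator. They list the first and third as open problems. The second is also a serious restriction. A bounded derivative allows one neighbor out of $d$ to move an outcome by only $O(1/d)$, so a binary outcome such as a purchase, an infection or a hire cannot be subject to interference at all.

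In this paper, we address the three limitations together. We replace the exposure graph by a graph defined from the potential outcomes themselves. Imagine treating the units one at a time in random order, and let the weight of $(i,j)$ be the expected change in unit $i$'s outcome at the moment unit $j$ is treated. This weight is a Shapley value, and it requires no exposure mapping. Our main theorem shows that if these graphs are dominated by a convergent sequence, then the estimation error is asymptotically the same as in a population where the interference has been replaced by its mean. Neyman's interval is then valid, even though a single treatment may change the outcomes of a constant fraction of the population. The theorem also allows arbitrary local interference on top of the convergent part.

Our statement differs from that of \citet{park} in two ways. We target the direct effect at the realized assignment, rather than its expectation over assignments. We also draw the treatment probability from a density, which may be as narrow as the uniform density on $[0.49,0.51]$. Both changes are needed. For the expected effect, we show that convergence does not permit consistent variance estimation once degrees exceed $\sqrt n$ in order, which answers a question of \citet{park} in the negative. At a fixed treatment probability, Neyman's interval can have arbitrarily low coverage on convergent populations.

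\subsection{Related Work}

The closest work is \citet{park}, which builds on the graph limits of \citet{lovasz} and \citet{borgs} and on the random-graph analysis of \citet{li}. For smooth anonymous interference, a normal limit around the realized effect can be derived from the Taylor expansion in Lemma 2 of \citet{li}. No such expansion is available in our setting. \citet{fan} estimate the variance around the expected effect for sparse random graphs drawn from a low-rank graphon. \citet{lu} give design-based intervals for graphs with growing degrees, assuming additive spillovers in which each neighbor has an effect of order $1/d$. \citet{munro} study interference through prices, with units sampled from a superpopulation. We are not aware of earlier results that justify Neyman's interval for binary outcomes under dense interference in a fixed population.

Our estimand is the assignment-conditional effect of \citet{savje}. They show that standard estimators are consistent under limited unknown interference, and that conventional intervals may fail. \citet{savje2} studies misspecified exposure mappings, while \citet{gao} and \citet{jackknife} develop design-based variance estimators. \citet{choi17} uses monotone effects to obtain one-sided bounds. \citet{choi21} allows arbitrary interference, for random estimands that contrast attributable effects. Randomizing the treatment probability is familiar from two-stage designs, where it serves to identify spillovers across groups \citep{hudgens,baird}.

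Our tools come from the study of sharp thresholds. Integrating influences over the bias of a product measure is a standard device there \citep{russo}. \citet{kalai} proved that monotone Boolean functions with small Shapley values have sharp thresholds, and \citet{kalai25} gave a quantitative form. Our Lemma \ref{sharp} is a version of this fact, derived from an inequality of \citet{talagrand}. Lemma \ref{variance} is a variant of the discrete Skorokhod isometry \citep{privault}. The main new step is Lemma \ref{reciprocal}, which combines sharp thresholds with large-scale geometry to control how often two units influence each other at the same time.

\section{Model and Preliminaries}

Section \ref{setting} describes the experiment. Section \ref{rollouts} constructs the graph that takes the place of the exposure graph.

\subsection{Problem Setting}\label{setting}

We consider a sequence of deterministic populations with units $[n]=\{1,\dots,n\}$ and potential outcomes $Y_i(w)$, $w\in\{0,1\}^n$. The experimenter draws $\Pi$ from a density on $(0,1)$ that does not depend on $n$. Given $\Pi=p$, the treatments $W_i$ are independent $\mathrm{Ber}(p)$ variables, and we observe $Y_i=Y_i(W)$. We write $\P_p,\E_p,\Var_p$ for calculations given $\Pi=p$.

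Our main target is the realized average direct effect
\[
\tau_n(W)=\frac1n\sum_{i=1}^n\bigl\{Y_i(1,W_{-i})-Y_i(0,W_{-i})\bigr\}.
\]
The expected effect studied by \citet{park} is $\E_p[\tau_n(W)]$. The two agree whenever spillovers shift outcomes without modifying direct effects. Let $\hat p$ be the treated fraction, $\hat\tau_n$ the difference in means (the H\'ajek estimator), and $\hat s_1^2,\hat s_0^2$ the empirical variances of the outcomes in the two arms. With $z$ the $1-\alpha/2$ normal quantile, Neyman's interval is
\[
\mathcal I_n=\hat\tau_n\pm z\sqrt{\hat V_n/n},\qquad \hat V_n=\frac{\hat s_1^2}{\hat p}+\frac{\hat s_0^2}{1-\hat p}.
\]
An arm is empty with probability tending to zero, and the definitions on that event are immaterial.

We also allow the analyst to model some interference explicitly. Each unit has a known local set $B_i\ni i$, such as its household or closest friends. The default is $B_i=\{i\}$.

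\begin{condition}[Local Sets]\label{local}
For a constant $D$, each $B_i$ has at most $D$ elements and each unit belongs to at most $D$ of the sets $B_1,\dots,B_n$.
\end{condition}

For $u\in\{0,1\}^{B_i}$, let $Y_i(u,w)$ be the outcome when $B_i$ receives $u$ and all other units are treated according to $w$. Given coefficients $|c_i(u)|\le1$, the realized effect and its Horvitz--Thompson estimator are
\[
\theta_n(W)=\frac1n\sum_{i}\sum_u c_i(u)Y_i(u,W),\qquad
\hat\theta_n=\frac1n\sum_i\psi_i,\qquad \psi_i=\frac{c_i(W_{B_i})Y_i}{e_i(W_{B_i})},
\]
where $e_i(u)=\P(W_{B_i}=u\mid\Pi)$. This covers $\tau_n(W)$ as well as local spillover effects.

\subsection{Rollouts and Shapley Graphs}\label{rollouts}

Some restriction on the outcomes is needed. If $Y_i$ is the parity of the other treatments, then $\tau_n(W)=0$ while $|\hat\tau_n|=1$. We rule out such oscillation as follows.

\begin{condition}[Bounded Variation]\label{bv}
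For a constant $C$, we can write $Y_i=Y_i^+-Y_i^-$, where $Y_i^\pm:\{0,1\}^n\to[0,C]$ are nondecreasing in $w_j$ for every $j\notin B_i$.
\end{condition}

Bounded outcomes with monotone spillovers qualify, and the direction may vary with $i$. The effects of treatments within $B_i$ are unrestricted.

For $x:\{0,1\}^n\to\mathbb R$, let $\partial_jx(w)=x(1,w_{-j})-x(0,w_{-j})$. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and define the rollout $W_j(p)=1\{U_j\le p\}$. The path $p\mapsto x(W(p))$ jumps by $\partial_jx(W(U_j))$ at time $U_j$. Conditioning on $U_j$ shows that the expected jump is
\[
\phi_j(x)=\int_0^1\E_p[\partial_jx]\,dp .
\]
This is the value of \citet{shapley}, in the integral form of \citet{owen}. If $x$ is nondecreasing with values in $[0,1]$, the $\phi_j(x)$ are nonnegative and sum to at most one.

\begin{definition}[Shapley graph]
Given a decomposition as in Condition \ref{bv}, the Shapley graph is the matrix
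\[
\Phi_n(i,j)=\sum_{u\in\{0,1\}^{B_i}}\bigl\{\phi_j(Y_i^+(u,\cdot))+\phi_j(Y_i^-(u,\cdot))\bigr\}.
\]
\end{definition}

The graph is weighted and directed, and it vanishes for $j\in B_i$. For a binary monotone outcome, each term is the probability that $j$ is the unit whose treatment tips $i$.

\section{Convergence beyond Anonymous Interference}

We identify an $n\times n$ matrix with a step function on $[0,1]^2$. The cut norm of an integrable function $F$ is $\|F\|_\square=\sup_{S,T}|\int_{S\times T}F|$, where $S,T\subseteq[0,1]$ are measurable. A kernel is a nonnegative integrable function on $[0,1]^2$, not necessarily symmetric. Matrices $H_n$ converge to a kernel $\L$ if $\|H_n-\L\|_\square\to0$ after some relabeling of the units.

\begin{definition}[Convergent interference]\label{conv}
A sequence of populations has convergent interference if Condition \ref{bv} holds with a decomposition such that $n\Phi_n\le H_n$ entrywise, for matrices $H_n$ that converge to a kernel.
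\end{definition}

For example, it is enough that all entries of $\Phi_n$ be $O(1/n)$. We do not ask the potential outcomes to converge. None of our procedures uses $\Phi_n$, $H_n$ or $\L$.

\subsection{Examples of Convergent Interference}

We say that functions $f_i(u,\cdot)$ of a real variable have uniformly bounded variation if their supremum norms and total variations are bounded by a constant independent of $n$, $i$ and $u$. The two lemmas below assume Condition \ref{local} and are proved in Appendix \ref{app-examples}.

\subsubsection{Thresholds on Convergent Graphs}

\begin{lemma}\label{weighted}
Let $G_n$ be adjacency matrices such that $\rho_n^{-1}G_n$ converges to a kernel, where $n\rho_n\to\infty$ and the minimum degree is $\Omega(n\rho_n)$. Let
\[
Y_i(w)=f_i\Bigl(w_{B_i},\ \sum_j h_{ij}w_j\Bigr),\qquad G_n(i,j)\le h_{ij}\le C\,G_n(i,j),
\]
where the $f_i(u,\cdot)$ have uniformly bounded variation. Then the interference is convergent.
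\end{lemma}

Taking $h_{ij}=G_n(i,j)$ covers every population in the main theorem of \citet{park}. The lemma also allows unknown weights and binary outcomes with arbitrary unit-specific thresholds. A scalar exposure is not essential. Any bounded monotone rule that is invariant under a transitive group of permutations of the $d_i$ neighbors has Shapley values $O(1/d_i)$, by symmetry. One example is a unit that adopts once any of several disjoint, equally large circles of friends is fully treated.

\subsubsection{Markets}

Let prices range over a finite set. Unit $j$ has integer excess demand $\delta_j(w_j,t)$, nonincreasing in the price $t$. Let $P(w)$ be the lowest price with $\sum_j\delta_j(w_j,t)\le0$, or the highest price if there is none.

\begin{lemma}\label{market}
Suppose that $0\le\delta_j(1,t)-\delta_j(0,t)\le C$, and that at each price this difference is positive for at least $cn$ units, where $c>0$. Let $Y_i(w)=f_i(w_{B_i},P(w))$, where the $f_i(u,\cdot)$ have uniformly bounded variation. Then the interference is convergent.
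\end{lemma}

Aggregate demand need not have a smooth limit, and one treatment may move the price by a constant amount.

\section{Central Limit Theorems}

Let $\mu_i(u,p)=\E_p[Y_i(u,W)]$. The \emph{averaged population} has potential outcomes $\mu_i(w_{B_i},\Pi)$. Given $\Pi$, it has only local interference, and none at all when $B_i=\{i\}$. Let $\hat\theta_n^\circ$ and $\theta_n^\circ$ be the estimator and estimand in this population, under the same assignment $W$.

\begin{definition}[Self-averaging]\label{self}
A sequence of populations is self-averaging if
\begin{enumerate}[label=(\alph*)]
\item $n^{-1}\sum_i\sum_u\{Y_i(u,W)-\mu_i(u,\Pi)\}^2=o_p(1)$, and
\item $\hat\theta_n-\theta_n(W)=\hat\theta_n^\circ-\theta_n^\circ+o_p(n^{-1/2})$ for every sequence of coefficients $|c_i(u)|\le1$.
\end{enumerate}
\end{definition}

Part (b) concerns the estimation error. The estimator and the estimand may each fluctuate substantially because of interference, but these fluctuations must cancel. The following is our main result.

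\begin{theorem}\label{main}
Under Condition \ref{local}, every sequence of populations with convergent interference is self-averaging.
\end{theorem}

For a vector $y$, let $s^2(y)=n^{-1}\sum_i(y_i-\bar y)^2$. We write $X_n\approx N(0,v_n(\Pi))$ if the bounded-Lipschitz distance between $N(0,v_n(\Pi))$ and the conditional law of $X_n$ given $\Pi$ tends to zero in probability.

\begin{corollary}\label{neymancor}
Let $B_i=\{i\}$, and suppose that Condition \ref{bv} holds and the populations are self-averaging, as they are under convergent interference. Then
\[
\sqrt n\{\hat\tau_n-\tau_n(W)\}\approx N(0,V_n(\Pi)),\qquad
V_n(p)=p(1-p)\,s^2\Bigl(\frac{\mu(1,p)}{p}+\frac{\mu(0,p)}{1-p}\Bigr),
\]
and $\hat V_n=V_n(\Pi)+s^2(\mu(1,\Pi)-\mu(0,\Pi))+o_p(1)$. In particular, if $1/\hat V_n=O_p(1)$, then
\[
\liminf_{n\to\infty}\P(\tau_n(W)\in\mathcal I_n)\ge1-\alpha .
\]
\end{corollary}

Both formulas are the classical ones for the averaged population. In the model of \citet{park}, $V_n(p)$ converges to their H\'ajek variance with the interference term $\mathcal Q_i$ set to zero.

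For general local sets, let $M_{ik}=1\{B_i\cap B_k\ne\emptyset\}$. Let $M^+=M+\lambda I$, where $\lambda\ge0$ is the smallest number that makes $M^+$ positive semidefinite; see \citet{gao} for a related correction. Put
\[
\hat\Sigma_n=\frac1n\sum_{i,k}M^+_{ik}(\psi_i-\hat\theta_n)(\psi_k-\hat\theta_n).
\]

\begin{corollary}\label{localcor}
Under the assumptions of Theorem \ref{main}, $\sqrt n\{\hat\theta_n-\theta_n(W)\}\approx N(0,\Sigma_n(\Pi))$ with $\Sigma_n(p)=n\Var_p(\hat\theta_n^\circ)$. If $1/\hat\Sigma_n=O_p(1)$, then $\hat\theta_n\pm z(\hat\Sigma_n/n)^{1/2}$ covers $\theta_n(W)$ with probability at least $1-\alpha-o(1)$.
\end{corollary}

When the local sets are households, $\lambda=0$ and $\hat\Sigma_n$ is the usual cluster-robust variance estimator. Cluster-robust intervals thus remain valid under convergent interference between households.

\subsection{Proof Sketch of Theorem \ref{main}}\label{sketch}

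By linearity, it is enough to treat one monotone component at a time. Let $x_1,\dots,x_n:\{0,1\}^n\to[0,1]$ be nondecreasing, with $x_i$ not depending on $w_{B_i}$. Let $\eta_i$ be a function of $p$ and $W_{B_i}$ with $\E_p[\eta_i]=0$ and $|\eta_i|\le1$. We show that
\[
\sigma(p)=\frac1n\sum_i\Var_p(x_i),\qquad
\Delta(p)=\frac1n\E_p\Bigl[\Bigl(\sum_i\eta_i(x_i-\E_px_i)\Bigr)^2\Bigr]
\]
tend to zero in Lebesgue measure on $(0,1)$. The three lemmas below are proved in Appendix \ref{app-main}. Throughout, $a\in(0,1/4]$ is fixed, and $C_a$ denotes a constant that depends only on $a$.

\subsubsection{Reciprocal Influence}

The first step shows that the error terms of two units with disjoint local sets are correlated only when influence runs in both directions. Define
\[
\Lambda_{ik}(p)=\sum_{j\in B_k}\E_p[(\partial_jx_i)^2],\qquad
\Gamma(p)=\frac1n\sum_{i,k}\sqrt{\Lambda_{ik}(p)\Lambda_{ki}(p)}.
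\]

\begin{lemma}\label{variance}
We have $\Delta(p)\le D^2\sigma(p)+\Gamma(p)$. If $B_i=\{i\}$ for all $i$, then also $\Delta(p)\le\sigma(p)+n^{-1}\sum_{i\ne j}\E_p[\partial_jx_i\,\partial_ix_j]$.
\end{lemma}

Under smoothness, $\Gamma$ is small because each $\partial_jx_i$ is small. For binary outcomes, $(\partial_jx_i)^2=\partial_jx_i$, and $\int\Gamma$ can be of order one even on the complete graph. We must show that this integral comes from a vanishing set of treatment probabilities.

\subsubsection{Sharp Thresholds and Large-Scale Geometry}

Convergence forces the largest Shapley value of a typical unit to be small. The next lemma then says that its outcome moves at predictable times in the rollout.

\begin{lemma}\label{sharp}
If $x:\{0,1\}^n\to[0,1]$ is nondecreasing and $\max_j\phi_j(x)\le\phi$ with $\phi\in(0,1]$, then $\int_a^{1-a}\Var_p(x)\,dp\le C_a/\log(e/\phi)$.
\end{lemma}

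We now group the units by the time at which they move. Reciprocal influence occurs mainly within groups. At most times the group in motion is small, and a convergent graph puts little total weight inside small groups. To make this precise, let
\[
\omega(K,\gamma)=\max\ \frac1n\sum_{l=1}^K\ \sum_{i\in E_l,\,j\in F_l}\phi_j(x_i),
\]
where the maximum is over disjoint sets $E_1,\dots,E_K\subseteq[n]$ and arbitrary sets $F_l\subseteq[n]$ with $|F_l|\le\gamma n$.

\begin{lemma}\label{reciprocal}
Let $\bar\sigma=\int_a^{1-a}\sigma(p)\,dp$. For every integer $K\ge2$ and all $\gamma,\delta,\varepsilon>0$, the set $\{p\in[a,1-a]:\Gamma(p)>\varepsilon\}$ has Lebesgue measure at most
\begin{equation}\label{key}
\frac1K+\frac1{\delta\gamma K}+\frac D\varepsilon\Bigl\{\frac{\omega(K,D\gamma)}{\delta}+2\sqrt{\delta+8K\bar\sigma}\Bigr\}.
\end{equation}
\end{lemma}

Theorem \ref{main} follows by letting $n\to\infty$, $K\to\infty$, $\gamma\to0$ and $\delta\to0$, in that order.

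\section{Sharpness}

This section examines each ingredient of Theorem \ref{main}. Proofs are in Appendices \ref{app-main}, \ref{app-anon} and \ref{app-counter}.

\subsection{The Size of Shapley Values}

Without convergence, one can ask how small the Shapley values must be. The answer is sharp in order.

\begin{theorem}\label{logn}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Under Conditions \ref{local} and \ref{bv}, if $\max_{i,j}\Phi_n(i,j)=o(\log n/n)$, then the populations are self-averaging.
\item For every $\varepsilon>0$, there are populations satisfying Condition \ref{bv} with $B_i=\{i\}$, $\max_{i,j}\Phi_n(i,j)=O(\log n/n)$ and $1/\hat V_n=O_p(1)$, for which $\limsup_n\P(\tau_n(W)\in\mathcal I_n)\le\varepsilon$.
\end{enumerate}
\end{theorem}

Thus it is not enough that each unit be influenced evenly by $n/\log n$ others. By contrast, Theorem \ref{main} allows the number of influential neighbors to grow arbitrarily slowly, provided that the graph converges.

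\subsection{A Characterization under Anonymous Interference}

Let $B_i=\{i\}$, and let $G_n$ be a simple undirected graph with neighborhoods $N_i$ and degrees $d_i$. Call a sequence of populations \emph{admissible} if $Y_i(w)=f_i(w_i,\sum_{j\in N_i}w_j)$ with functions of uniformly bounded variation. The near-twins of $i$, and their average share among neighbors, are
\[
\mathcal C_i(K)=\{j\in N_i:|N_i\,\triangle\,N_j|\le K\},\qquad
\kappa_n(K)=\frac1n\sum_i\frac{|\mathcal C_i(K)|}{d_i}.
\]

\begin{theorem}\label{anon}
Suppose that the maximum degree $d=d(n)$ tends to infinity and that the minimum degree is $\Omega(d)$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Every admissible sequence is self-averaging.
\item Every admissible sequence with $1/\hat V_n=O_p(1)$ satisfies $\liminf_n\P(\tau_n(W)\in\mathcal I_n)\ge1-\alpha$.
\item For every fixed $K$, $\min\{\kappa_n(K),\sqrt n/d\}\to0$.
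\end{enumerate}
\end{theorem}

Within this class, Neyman's interval is valid on every graph sequence with $d/\sqrt n\to\infty$ and on every triangle-free sequence. It can fail on disjoint cliques of size $O(\sqrt n)$. By Theorem \ref{main} and Lemma \ref{weighted}, convergent graphs satisfy (c).

\subsection{The Design and the Estimand}

Our proofs apply to all treatment probabilities outside a set of vanishing measure. That set depends on the population, and it may contain the probability the experimenter would have chosen.

\begin{proposition}\label{fixed}
For all $p\in(0,1)$ and $\varepsilon>0$, there are populations as in Lemma \ref{weighted}, with $\rho_n=1$ and $B_i=\{i\}$, such that $1/\hat V_n=O_p(1)$ under $\P_p$ and $\limsup_n\P_p(\tau_n(W)\in\mathcal I_n)\le\varepsilon$.
\end{proposition}

Finally, we return to the expected effect at a fixed $p$. \citet{park} take $Y_i=f_i(W_i,R_i)$, where $R_i$ is the fraction of treated neighbors. Their populations converge to $(\L,\ell)$ if, after a common relabeling, $\rho_n^{-1}G_n\to\L$ in cut norm and the step function $i\mapsto f_i(u,r)$ tends to $\ell(\cdot,u,r)$ in $L^1$ for each $(u,r)$. They ask whether the consistent variance estimators of \citet{fan} extend to such sequences.

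Let $b(\cdot)$ be the quantile function of the density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, which has variance $1/7$. Take $\L\equiv1$ and $\ell_\beta(t,u,r)=u\{b(t)+\beta(r-p)\}$. Their Theorem 1 gives the H\'ajek estimator the limiting variance
\[
v_\beta=\frac{1-p}{7p}+p(1-p)\beta^2 .
\]

\begin{proposition}\label{impossible}
Suppose that $\rho_n=1$, or that $\rho_n\to0$ and $n\rho_n/\sqrt n\to\infty$. There are graphs $G_n$, with all degrees $(1+o(1))n\rho_n$, such that the following holds for every $\beta$. If an estimator $\hat v_n(G_n,W,Y)$ satisfies $\hat v_n\ge v_\beta-o_p(1)$ along every population sequence on $G_n$ converging to $(1,\ell_\beta)$, then it also satisfies $\hat v_n\ge v_\beta-o_p(1)$ along some sequence on $G_n$ converging to $(1,\ell_0)$.
\end{proposition}

Hence no estimator is consistent, even with the graph known. A conservative estimator must allow for the largest possible $\beta$, even on some populations with no interference.

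\section{Discussion}

In experiments with convergent interference, standard intervals cover realized effects once the treatment probability is slightly randomized. Anonymity, smoothness and knowledge of the dense network are not needed. In this argument the graph limit serves to exclude small communities of units that tip one another.

Several limitations remain. Our results are asymptotic, and the bound in Lemma \ref{sharp} is only logarithmic. A narrower density for $\Pi$ may require a larger population, and we have not studied this tradeoff numerically. Condition \ref{bv} generally excludes thresholds of sums with many weights of both signs. Finally, Definition \ref{conv} restricts total influence, including influence passed along long paths. It would be useful to know which contagion processes on convergent graphs have convergent Shapley graphs.

\begin{thebibliography}{99}
\bibitem[Aronow and Samii(2017)]{aronow} P. M. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics}, 11, 2017.
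\bibitem[Baird et al.(2018)]{baird} S. Baird, J. A. Bohren, C. McIntosh and B. \"Ozler. Optimal design of experiments in the presence of interference. \emph{Review of Economics and Statistics}, 100, 2018.
\bibitem[Baldi and Rinott(1989)]{baldi} P. Baldi and Y. Rinott. On normal approximations of distributions in terms of dependency graphs. \emph{Annals of Probability}, 17, 1989.
\bibitem[Ben-Or and Linial(1985)]{benor} M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. \emph{FOCS}, 1985.
\bibitem[Borgs et al.(2019)]{borgs} C. Borgs, J. Chayes, H. Cohn and Y. Zhao. An $L^p$ theory of sparse graph convergence I. \emph{Transactions of the AMS}, 372, 2019.
\bibitem[Choi(2017)]{choi17} D. Choi. Estimation of monotone treatment effects in network experiments. \emph{Journal of the American Statistical Association}, 112, 2017.
\bibitem[Choi(2021)]{choi21} D. Choi. Randomization-only inference in experiments with interference. arXiv:2107.00248, 2021.
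\bibitem[Erd\H{o}s(1945)]{erdos} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bulletin of the AMS}, 51, 1945.
\bibitem[Fan et al.(2025)]{fan} X. Fan, C. Leng and W. Wu. Causal inference under interference: Regression adjustment and optimality. arXiv:2502.06008, 2025.
\bibitem[Friedman(2008)]{friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the AMS}, 195, 2008.
\bibitem[Gao and Ding(2025)]{gao} M. Gao and P. Ding. Causal inference in network experiments: Regression-based analysis and design-based properties. \emph{Journal of Econometrics}, 2025.
\bibitem[Hudgens and Halloran(2008)]{hudgens} M. G. Hudgens and M. E. Halloran. Toward causal inference with interference. \emph{Journal of the American Statistical Association}, 103, 2008.
\bibitem[Kalai(2004)]{kalai} G. Kalai. Social indeterminacy. \emph{Econometrica}, 72, 2004.
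\bibitem[Kalai and Lifshitz(2025)]{kalai25} G. Kalai and N. Lifshitz. On Shapley values and threshold intervals. Preprint, 2025.
\bibitem[Leung(2022)]{leung} M. P. Leung. Causal inference under approximate neighborhood interference. \emph{Econometrica}, 90, 2022.
\bibitem[Li and Wager(2022)]{li} S. Li and S. Wager. Random graph asymptotics for treatment effect estimation under network interference. \emph{Annals of Statistics}, 50, 2022.
\bibitem[Lov\'asz and Szegedy(2006)]{lovasz} L. Lov\'asz and B. Szegedy. Limits of dense graph sequences. \emph{Journal of Combinatorial Theory B}, 96, 2006.
\bibitem[Lu et al.(2024)]{lu} X. Lu, H. Li and H. Liu. Estimation and inference of average treatment effects under heterogeneous additive treatment effect model. arXiv:2408.17205, 2024.
\bibitem[Munro et al.(2025)]{munro} E. Munro, X. Kuang and S. Wager. Treatment effects in market equilibrium. \emph{American Economic Review}, 115, 2025.
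\bibitem[Neyman(1923)]{neyman} J. Neyman. On the application of probability theory to agricultural experiments, 1923. Translated in \emph{Statistical Science}, 5, 1990.
\bibitem[Owen(1972)]{owen} G. Owen. Multilinear extensions of games. \emph{Management Science}, 18, 1972.
\bibitem[Park and Wager(2026a)]{park} B. Park and S. Wager. Treatment effect estimation under convergent network interference. arXiv:2603.25032, 2026.
\bibitem[Park and Wager(2026b)]{jackknife} B. Park and S. Wager. Neyman jackknife: Design-based variance estimation for causal inference under interference. arXiv:2604.24017, 2026.
\bibitem[Privault(2008)]{privault} N. Privault. Stochastic analysis of Bernoulli processes. \emph{Probability Surveys}, 5, 2008.
\bibitem[Rogozin(1961)]{rogozin} B. A. Rogozin. An estimate for concentration functions. \emph{Theory of Probability and Its Applications}, 6, 1961.
\bibitem[Russo(1982)]{russo} L. Russo. An approximate zero-one law. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 61, 1982.
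\bibitem[S\"avje(2024)]{savje2} F. S\"avje. Causal inference with misspecified exposure mappings: Separating definitions and assumptions. \emph{Biometrika}, 111, 2024.
\bibitem[S\"avje et al.(2021)]{savje} F. S\"avje, P. M. Aronow and M. G. Hudgens. Average treatment effects in the presence of unknown interference. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Shapley(1953)]{shapley} L. S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, 1953.
\bibitem[Talagrand(1994)]{talagrand} M. Talagrand. On Russo's approximate zero-one law. \emph{Annals of Probability}, 22, 1994.
\end{thebibliography}

\appendix

\section{Examples of Convergence}\label{app-examples}

Consider a threshold function $x(w)=1\{\sum_jh_jw_j>t\}$ with $m$ nonzero weights, all in $[1,C]$. Fix one of these $m$ units, say $j$, and condition on the order in which the other $m-1$ are treated. Unit $j$ occupies one of $m$ equally likely positions. It changes $x$ only if the total weight before it lies in $(t-h_j,t]$. Successive totals differ by at least one, so
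\begin{equation}\label{threshold}
\phi_j(x)\le\lceil C\rceil/m .
\end{equation}

\begin{proof}[Proof of Lemma \ref{weighted}]
The Jordan decomposition gives $f_i(u,\cdot)=f^+-f^-$, with $f^\pm$ nondecreasing and valued in $[0,C']$ for a constant $C'$. This verifies Condition \ref{bv}. Since $f^\pm=\int_0^{C'}1\{f^\pm>y\}\,dy$, each $Y_i^\pm(u,\cdot)$ is a mixture of constants and threshold functions of the neighbors of $i$ outside $B_i$. There are $\Omega(n\rho_n)$ such neighbors. By \eqref{threshold}, $n\Phi_n\le C''\rho_n^{-1}G_n$ for a constant $C''$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{market}]
For $t$ below the highest price, $P(w)>t$ if and only if $\sum_j\delta_j(w_j,t)>0$. With $w_{B_i}$ fixed, this defines a threshold function with at least $cn-D$ nonzero weights, all in $[1,C]$. Decomposing $f_i(u,\cdot)$ as above and applying \eqref{threshold} gives $\max_{i,j}\Phi_n(i,j)=O(1/n)$. We may therefore take $H_n$ constant.
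\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{logn}(a)}\label{app-main}

\begin{proof}[Proof of Lemma \ref{variance}]
Write $\tilde x_i=x_i-\E_px_i$ and expand the square in $\Delta(p)$. Each $B_i$ meets at most $D^2$ sets $B_k$. For such pairs we use $|\E_p[\eta_i\eta_k\tilde x_i\tilde x_k]|\le\{\Var_p(x_i)+\Var_p(x_k)\}/2$, which contributes at most $D^2\sigma(p)$.

Suppose that $B_i\cap B_k=\emptyset$, and put $x_i'=\E_p[x_i\mid W_{-B_k}]$ and $x_k'=\E_p[x_k\mid W_{-B_i}]$. Neither depends on the treatments in $B_i\cup B_k$. In the product $\eta_i\eta_k(x_i'-\E_px_i)\tilde x_k$, only $\eta_k$ depends on $W_{B_k}$, so the product has mean zero. In $\eta_i\eta_k(x_i-x_i')(x_k'-\E_px_k)$, only $\eta_i$ depends on $W_{B_i}$, so this product has mean zero too. Hence
\[
\E_p[\eta_i\eta_k\tilde x_i\tilde x_k]=\E_p[\eta_i\eta_k(x_i-x_i')(x_k-x_k')].
\]
The Efron--Stein inequality, applied given $W_{-B_k}$, yields $\E_p[(x_i-x_i')^2]\le\Lambda_{ik}(p)$. Cauchy--Schwarz now gives the first claim. If the local sets are singletons, then $x_i-x_i'=(W_k-p)\partial_kx_i$, which gives the second.
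\end{proof}

\begin{proof}[Proof of Lemma \ref{sharp}]
Let $I_j(p)=\E_p[\partial_jx]$, $I=\sum_jI_j$ and $I^*=\max_jI_j$, so that $\int_0^1I\le1$ and $\int_0^1I_j\le\phi$. For any $F\ge0$ and $p\in[a,1-a]$,
\[
|\E_p[\partial_jF]|=\frac{|\E_p[(W_j-p)F]|}{p(1-p)}\le\frac{\E_p[F]}{a}.
\]
Since $I_j'(p)=\sum_{k\ne j}\E_p[\partial_j\partial_kx]$ and $\partial_kx\ge0$, we obtain $|I_j'|\le I/a$ on $[a,1-a]$. Split this interval into $m=\lceil\phi^{-1/2}\rceil$ pieces of equal length $h$. On each piece $J$, every $I_j$ is at most $\phi/h+a^{-1}\int_JI$. Therefore
\begin{equation}\label{maxinf}
\int_a^{1-a}I^*(p)\,dp\le m\phi+h/a\le C_a\sqrt\phi .
\end{equation}

Theorem 1.5 of \citet{talagrand} implies that, for every real function $x$ on $\{0,1\}^n$ and every $p\in[a,1-a]$,
\[
\Var_p(x)\le C_a\sum_j\frac{\|\partial_jx\|_2^2}{1+\log(\|\partial_jx\|_2/\|\partial_jx\|_1)},
\]
where norms are taken under $\P_p$ and terms with $\partial_jx\equiv0$ are omitted. Here $\|\partial_jx\|_1=I_j$ and $y=\|\partial_jx\|_2^2\in[I_j^2,I_j]$. The $j$th term equals $y/\{1+\frac12\log(y/I_j^2)\}$, which increases in $y$ on this range. It is thus at most $2I_j/\log(e/I_j)$, and
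\[
\Var_p(x)\le C_aI(p)/\log(e/I^*(p)).
\]
We integrate this bound over $\{I^*\le\phi^{1/4}\}$. By \eqref{maxinf}, the rest of $[a,1-a]$ has measure at most $C_a\phi^{1/4}$, and there we use $\Var_p(x)\le1$. Both contributions are at most $C_a/\log(e/\phi)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{reciprocal}]
Let $h=(1-2a)/K$ and $p_l=t+(l-1)h$ for $l=1,\dots,K$. Averaging over $t\in[a,a+h]$ shows that $t$ can be chosen with
\[
\sum_{l=1}^K\sigma(p_l)\le\bar\sigma/h\le2K\bar\sigma .
\]
For $l<K$, put $J_l=[p_l,p_{l+1}]$ and define
\[
X_{il}=x_i(W(p_{l+1}))-x_i(W(p_l)),\qquad m_{il}=\E[X_{il}],\qquad A_l=\{i:m_{il}>\delta\}.
\]
Since $m_{il}\ge0$ and $\sum_lm_{il}\le1$, each unit belongs to at most $1/\delta$ of the sets $A_l$. Call $l$ good if $|A_l|\le\gamma n$. At most $1/(\delta\gamma)$ indices are not good. The good intervals therefore cover $[a,1-a]$ apart from a set of measure at most $1/K+1/(\delta\gamma K)$. We bound the integral of $\Gamma$ over the good intervals in two parts.

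\emph{Pairs with a unit outside $A_l$.} Conditioning on $U_j$ shows that
\[
\int_{J_l}\sum_j\E_p[(\partial_jx_i)^2]\,dp=\E\Bigl[\sum_{j:U_j\in J_l}\{\partial_jx_i(W(U_j))\}^2\Bigr].
\]
The jumps on the right are nonnegative and sum to $X_{il}$. Hence this quantity is at most
\[
\E[X_{il}^2]\le m_{il}^2+2\Var_{p_l}(x_i)+2\Var_{p_{l+1}}(x_i).
\]
Each $j$ lies in at most $D$ local sets, and $\sum_{l:i\notin A_l}m_{il}^2\le\delta$. Using also $(\partial_jx_i)^2\le\partial_jx_i$, we get
\[
\frac1n\sum_l\int_{J_l}\sum_{i\notin A_l}\sum_k\Lambda_{ik}\le D(\delta+8K\bar\sigma),
\qquad
\frac1n\int_0^1\sum_{i,k}\Lambda_{ki}\le D .
\]
By Cauchy--Schwarz, pairs with $i\notin A_l$ contribute at most $D\sqrt{\delta+8K\bar\sigma}$ in total. The same bound holds for pairs with $k\notin A_l$.

\emph{Pairs within $A_l$.} For good $l$, let $F_l=\bigcup_{k\in A_l}B_k$, so that $|F_l|\le D\gamma n$. Then
\[
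\int_{J_l}\sum_{i,k\in A_l}\sqrt{\Lambda_{ik}\Lambda_{ki}}\le\int_{J_l}\sum_{i,k\in A_l}\Lambda_{ik}\le D\sum_{i\in A_l,\,j\in F_l}\phi_j(x_i).
\]
For each integer $1\le r\le1/\delta$, let $E_l^r$ contain the units for which $A_l$ is the $r$th good set to which they belong. For fixed $r$ these sets are disjoint, and $A_l=\bigcup_rE_l^r$. Pairs within good sets thus contribute at most $D\,\omega(K,D\gamma)/\delta$. Markov's inequality gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The difference between the two estimation errors in Definition \ref{self}(b) is
\[
\frac1n\sum_i\sum_uc_i(u)\Bigl(\frac{1\{W_{B_i}=u\}}{e_i(u)}-1\Bigr)\{Y_i(u,W)-\mu_i(u,\Pi)\}.
\]
Enumerate the at most $2^D$ configurations $u$ of each unit, padding with zero functions, and split $Y_i=Y_i^+-Y_i^-$. This gives at most $2^{D+1}$ arrays $x_i=Y_i^\pm(u,\cdot)/C$ as in Section \ref{sketch}, with $\phi_j(x_i)\le\Phi_n(i,j)/C$. Given $\Pi=p$, the weights in the display have mean zero and are bounded by $\min(p,1-p)^{-D}$. Since $\Pi$ has a density, Markov's inequality given $\Pi$ reduces both parts of Definition \ref{self} to showing that $\sigma\to0$ and $\Delta\to0$ in measure on each $[a,1-a]$.

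Let $\nu(\gamma)$ be the supremum of $\int_A\L$ over sets $A\subseteq[0,1]^2$ of measure at most $\gamma$. As $\L$ is integrable, $\nu(\gamma)\to0$ when $\gamma\to0$. The rectangles $E_l\times F_l$ in the definition of $\omega$ correspond to disjoint subsets of $[0,1]^2$ with total measure at most $\gamma$. After relabeling, therefore,
\begin{equation}\label{cut}
C\,\omega(K,\gamma)\le\nu(\gamma)+K\|H_n-\L\|_\square=\nu(\gamma)+o(1)
\end{equation}
for fixed $K$ and $\gamma$.

Next, for $n\ge K$, partition $[n]$ into $K$ sets $F_l$ of size at most $2n/K$. Choose a maximizer of $j\mapsto\phi_j(x_i)$ for each $i$, and put $i$ in $E_l$ if this maximizer lies in $F_l$. This shows that $n^{-1}\sum_i\max_j\phi_j(x_i)\le\omega(K,2/K)$. Since $K$ is arbitrary, \eqref{cut} implies that the left side tends to zero. Lemma \ref{sharp} then gives $\bar\sigma\to0$.

For fixed $K,\gamma,\delta$, the limit superior of \eqref{key} is now at most
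\[
\frac1K+\frac1{\delta\gamma K}+\frac D\varepsilon\Bigl\{\frac{\nu(D\gamma)}{C\delta}+2\sqrt\delta\Bigr\}.
\]
Letting $K\to\infty$, then $\gamma\to0$ and then $\delta\to0$ shows that $\Gamma\to0$ in measure. Lemma \ref{variance} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{logn}(a)]
We use the same reduction. All $\phi_j(x_i)$ are at most some $\phi$ with $1\le n\phi=o(\log n)$. Thus $\omega(K,\gamma)\le\gamma n\phi$, and Lemma \ref{sharp} gives $\bar\sigma=O(1/\log n)$. Choose $K=K_n$ with $n\phi=o(K_n)$ and $K_n=o(\log n)$, and let $\gamma=L/K_n$ for a constant $L$. Then \eqref{key} tends to $1/(\delta L)+2D\sqrt\delta/\varepsilon$. Let $L\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Normal Approximation and Coverage}\label{app-clt}

We use the central limit theorem for dependency graphs \citep{baldi}. If $X_{n1},\dots,X_{nn}$ are centered, uniformly bounded and have a dependency graph of bounded degree, and if the variance $v_n$ of $n^{-1/2}\sum_iX_{ni}$ is bounded away from zero, then the standardized sum tends to $N(0,1)$. When $v_n\to0$, the sum $n^{-1/2}\sum_iX_{ni}$ tends to zero in probability. Passing to subsequences, its bounded-Lipschitz distance from $N(0,v_n)$ tends to zero in every case.

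\begin{proof}[Proof of Corollary \ref{neymancor}]
When both arms are nonempty,
\[
\hat\tau_n-\tau_n(W)=\frac1n\sum_i(W_i-\hat p)\Bigl\{\frac{Y_i(1,W_{-i})}{\hat p}+\frac{Y_i(0,W_{-i})}{1-\hat p}\Bigr\}.
\]
Fix $u\in\{0,1\}$, and write $\mu_i=\mu_i(u,\Pi)$ and $r_i=Y_i(u,W_{-i})-\mu_i$. Then
\[
\sum_i(W_i-\hat p)Y_i(u,W_{-i})=\sum_i(W_i-\Pi)(\mu_i-\bar\mu)+\sum_i(W_i-\Pi)r_i-n(\hat p-\Pi)\bar r .
\]
The second term is $o_p(\sqrt n)$ by Definition \ref{self}(b), with $c_i$ the indicator of $u$. The third is $o_p(\sqrt n)$ by Definition \ref{self}(a). Given $\Pi$, the first is a sum of independent bounded variables. Combining the two values of $u$ and using $\hat p=\Pi+o_p(1)$ gives the normal approximation.

By Definition \ref{self}(a), replacing $Y_i$ with $\mu_i(W_i,\Pi)$ changes $\hat s_u^2$ by $o_p(1)$. The law of large numbers then gives
\[
\hat V_n=\frac{s^2(\mu(1,\Pi))}{\Pi}+\frac{s^2(\mu(0,\Pi))}{1-\Pi}+o_p(1).
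\]
Expanding the squares identifies the leading term with $V_n(\Pi)+s^2(\mu(1,\Pi)-\mu(0,\Pi))$. This term is a function of $\Pi$, is at least $V_n(\Pi)$, and is bounded away from zero in probability if $1/\hat V_n=O_p(1)$. Coverage follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{localcor}]
Let $\psi_i^\circ$ be the summands of $\hat\theta_n^\circ$. Given $\Pi$, they are bounded and have dependency graph $M$, whose degree is at most $D^2$. Together with Theorem \ref{main}, this gives the normal approximation.

The operator norm of $M^+$ is at most $2D^2$. By Definition \ref{self}(a) and the law of large numbers, we may replace $\psi_i-\hat\theta_n$ with $\psi_i^\circ-\theta_n^\circ$ in $\hat\Sigma_n$ at a cost of $o_p(1)$. The resulting sum has $O(n)$ bounded terms, each dependent on a bounded number of others, so it is within $o_p(1)$ of its conditional mean. With $y_i=\E[\psi_i^\circ\mid\Pi]-\theta_n^\circ$, that mean is
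\[
\Sigma_n(\Pi)+\frac\lambda n\sum_i\Var(\psi_i^\circ\mid\Pi)+\frac1ny^\top M^+y\ \ge\ \Sigma_n(\Pi).
\]
Coverage follows as before.
\end{proof}

\section{Sufficiency in Theorem \ref{anon}}\label{app-anon}

Corollary \ref{neymancor} shows that (a) implies (b). Here we show that (c) implies (a). By passing to subsequences, we may assume either that $\sqrt n/d\to0$ or that $\kappa_n(K)\to0$ for every $K$.

Write $S_i=\sum_{j\in N_i}W_j$. By the Jordan decomposition and the reduction in Appendix \ref{app-main}, it suffices to consider $x_i=f_i(S_i)$ with $f_i:\mathbb Z\to[0,1]$ nondecreasing. By symmetry, $\phi_j(x_i)\le1/d_i$, so Lemma \ref{sharp} gives $\bar\sigma\to0$. It remains to prove that $\sum_i\eta_i(x_i-\E_\Pi x_i)=o_p(\sqrt n)$.

\emph{Case 1: $\sqrt n/d\to0$.} Choose integers $L\to\infty$ with $L=o(d/\sqrt n)$, and let $x_i^*=L^{-1}\sum_{t=0}^{L-1}f_i(S_i+t)$. Then $0\le x_i^*-x_i\le f_i(S_i+L)-f_i(S_i)$. Also, $\int_0^1\P_p(S_i=s)\,dp=1/(d_i+1)$ for $0\le s\le d_i$. Summing over $s$ gives
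\[
\int_0^1\sum_i\E_p|x_i^*-x_i|\,dp\le\sum_i\frac{L}{d_i+1}=o(\sqrt n).
\]
We may therefore replace $x_i$ with $x_i^*$. The new functions are nondecreasing, with Shapley values at most $1/d_i$ and with $\partial_jx_i^*\le1/L$. For them, $\bar\sigma\to0$ and
\[
\int_0^1\Gamma\le\frac1n\sum_{i,j}\int_0^1\E_p[(\partial_jx_i^*)^2]\,dp\le\frac1L\to0 .
\]
Lemma \ref{variance} concludes this case.

\emph{Case 2: $\kappa_n(K)\to0$ for every $K$.} Let $K=2r+2$, and take adjacent $i,j$ with $|N_i\triangle N_j|>K$. Exchanging $i$ and $j$ if necessary, the set $E=N_j\setminus(N_i\cup\{i\})$ has more than $r$ elements. The function $\partial_jx_i$ does not depend on $W_E$. Given $W_{-E}$, each value of $S_j-W_i$ has probability at most $C_a/\sqrt r$ when $p\in[a,1-a]$. The increments of $f_j$ sum to at most one, so $\E_p[\partial_ix_j\mid W_{-E}]\le C_a/\sqrt r$. Hence
\[
\E_p[\partial_jx_i\,\partial_ix_j]\le\frac{C_a}{\sqrt r}\bigl(\E_p[\partial_jx_i]+\E_p[\partial_ix_j]\bigr).
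\]
For near-twins we bound the left side by $\E_p[\partial_jx_i]$, and for nonadjacent pairs it is zero. The second part of Lemma \ref{variance} gives $\int_a^{1-a}\Delta\le\bar\sigma+2C_a/\sqrt r+\kappa_n(2r+2)$. Let $n\to\infty$ and then $r\to\infty$. \qed

\section{Counterexamples}\label{app-counter}

The first three constructions have no direct effects, so $\tau_n(W)=0$. With $T_n=\sum_i(W_i-\hat p)Y_i$, Neyman's interval covers zero exactly when
\begin{equation}\label{cover}
|T_n|\le z\,\hat p(1-\hat p)\sqrt{n\hat V_n}.
\end{equation}
Let $o_i=1\{i\text{ is odd}\}$. If $n^{-1}\sum_i(Y_i-\beta o_i)^2=o_p(1)$ for a constant $\beta>0$, then $\hat V_n=\beta^2/\{4\Pi(1-\Pi)\}+o_p(1)$. In that case $1/\hat V_n=O_p(1)$ and
\begin{equation}\label{cover2}
\P(0\in\mathcal I_n)\le\P(|T_n|\le z\beta\sqrt n)+o(1).
\end{equation}
Given $\varepsilon>0$, we fix $a$ with $\P(\Pi\notin[a,1-a])\le\varepsilon$.

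\subsection{Proof of Theorem \ref{logn}(b)}

The construction places the tribes function of \citet{benor} on lines over a finite field. Implicit constants may depend on $a$.

\emph{The population.} For a prime $q$, let $p_m=q^{-1/(m-1)}$, and let $\mathcal M$ be the set of integers $m\ge2$ with $p_m\in[a/2,1-a/2]$. Both $|\mathcal M|$ and all elements of $\mathcal M$ are of order $\log q$. By Bertrand's postulate, we can choose $q\asymp n/\log^2n$ with $q\sum_{m\in\mathcal M}m\le n$. For each $m\in\mathcal M$, identify a separate group of $mq$ units with $[m]\times\mathbb F_q$. Its lines are the $q^2$ sets $\{(k,sk+t):k\in[m]\}$, where $s,t\in\mathbb F_q$. Each point lies on $q$ lines, and two lines share at most one point. Keep each line independently with probability $1/2$.

For $i$ in group $m$, let $Z_i(w)$ indicate that some kept line through $i$ has all its other points treated. Set
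\[
Y_i=\beta o_i+Z_i-Z_i',\qquad Z_i'(w)=1\Bigl\{\sum_{j\ne i}w_j\ge np_m\Bigr\},
\]
and let $Y_i=\beta o_i$ for the remaining units. Let $\mathcal E$ be the event that every point lies on at least $q/4$ kept lines. By Hoeffding's inequality, $\P(\mathcal E)\to1$. On $\mathcal E$, symmetry gives $\phi_j(Z_i)\le4/\{q(m-1)\}=O(\log n/n)$, while $\phi_j(Z_i')\le1/(n-1)$.

\emph{The variance estimator.} On $\mathcal E$, we have $\P_p(Z_i=1)\le qp^{m-1}$ and $\P_p(Z_i=0)\le\exp(-qp^{m-1}/4)$, where $qp^{m-1}=(p/p_m)^{m-1}$. Thus, for fixed $p$ and $\xi>0$, $\P_p(Z_i\ne Z_i')\to0$ uniformly over groups with $|p_m-p|>\xi$. The other groups contain a fraction $O(\xi)+o(1)$ of the units. Since $\xi$ is arbitrary, \eqref{cover2} applies to every sequence of selections in $\mathcal E$.

\emph{The error.} Fix $p\in[a,1-a]$, and let $m$ be the smallest integer with $qp^{m-1}\le1$. Then $qp^{m-1}\ge a$, and $m\in\mathcal M$ for large $n$. In group $m$, call a line full if all its points are treated, whether or not it is kept. Call a point private if it lies on exactly one full line. A point is private with probability
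\[
p\cdot qp^{m-1}(1-p^{m-1})^{q-1}\ge a^2/3 .
\]
Changing $W_j$ alters the number of private points by at most $m$ times the number of lines through $j$ whose other points are treated. The latter number is binomial with mean at most one. By Efron--Stein, the number of private points has variance at most $2m^3q=o(m^2q^2)$. The expected number of full lines is $q^2p^m\le q$.

With probability at least $1-\varepsilon-o(1)$, therefore, there are at least $a^2mq/4$ private points and at most $q/\varepsilon$ full lines, and $1-\hat p\ge a/2$. Put $c_1=\varepsilon a^2/8$. Full lines with fewer than $c_1m$ private points account for at most $a^2mq/8$ private points. So there are $r\ge a^2q/8$ full lines with at least $c_1m$ private points each.

Condition on such a $W$ and on the selection of all lines other than these $r$. Keeping one more of the $r$ lines changes no control outcome and raises the sum of treated outcomes by at least $c_1m$. It thus raises $T_n$ by at least $ac_1m/2$. Following \citet{erdos}, the selections for which $T_n$ lies in a given half-open interval of this length form an antichain in $\{0,1\}^r$. By Sperner's theorem they have probability at most $r^{-1/2}$. The conditional probability that $|T_n|\le z\beta\sqrt n$ is then at most
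\[
\Bigl(1+\frac{4z\beta\sqrt n}{ac_1m}\Bigr)r^{-1/2}\le C_1\beta+o(1),
\]
because $m\sqrt q\asymp\sqrt n$. Here $C_1$ does not depend on $\beta$ or $p$. Taking $\beta=\varepsilon/C_1$, the probability that $|T_n|\le z\beta\sqrt n$, averaged over selections, is at most $3\varepsilon+o(1)$. Some deterministic selection in $\mathcal E$ satisfies the same bound. Since $\varepsilon$ is arbitrary, \eqref{cover2} completes the proof. \qed

\subsection{Necessity in Theorem \ref{anon}}

Suppose that (c) fails. Along a subsequence, $d=O(\sqrt n)$ and $\kappa_n(K)\ge\kappa>0$ for some fixed $K$. We work along this subsequence, write $\mathcal C_i=\mathcal C_i(K)$, and set $Y_i=o_i$ for all other $n$.

\emph{Disjoint sets of near-twins.} Call $i$ heavy if $|\mathcal C_i|\ge\kappa d_i/2$. At least $\kappa n/2$ units are heavy. Choose a maximal family of heavy centers $v$ whose sets $\mathcal C_v$ are disjoint. For every heavy $i$, the set $\mathcal C_i$ meets some $\mathcal C_v$, and then $|N_i\triangle N_v|\le2K$. For large $n$, such a unit $i$ has at least $d_v/2$ neighbors in $N_v$. The degrees in $N_v$ sum to at most $d_vd$, so each center accounts for at most $2d$ heavy units. There are thus at least $\kappa n/(4d)$ centers, each with $|\mathcal C_v|=\Omega(d)$.

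\emph{The population.} Fix an integer $L$. For each center, draw $t_{v1},\dots,t_{vL}$ independently and uniformly from $\{0,\dots,d\}$. Let
\[
Y_i=o_i+\sum_{l=1}^L1\{S_i=t_{vl}\}\quad\text{for }i\in\mathcal C_v,
\]
and $Y_i=o_i$ for the remaining units. This population is admissible. For every choice of the $t_{vl}$, we have $\int_0^1\E_p[(Y_i-o_i)^2]\,dp\le L^2/(d_i+1)$, so \eqref{cover2} applies with $\beta=1$. Moreover,
\[
T_n=\sum_i(W_i-\hat p)o_i+\sum_{v,l}X_v(t_{vl}),\qquad X_v(t)=\sum_{i\in\mathcal C_v}(W_i-\hat p)1\{S_i=t\}.
\]

\emph{Large values of $X_v$.} For $i\in\mathcal C_v$ we have $i\in N_v\setminus N_i$. Hence $S_i-S_v=-W_i+\zeta_i$, where $\zeta_i$ is a signed sum of at most $K$ treatments other than $W_i$. For $j\ne i$, the expectation $\E_p[(W_i-p)\zeta_i(W_j-p)\zeta_j]$ vanishes unless $W_j$ appears in $\zeta_i$. The sum $\sum_{i\in\mathcal C_v}(W_i-p)\zeta_i$ thus has second moment at most $(K+1)K^2|\mathcal C_v|$. It follows that
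\[
\sum_t(t-S_v)X_v(t)=\sum_{i\in\mathcal C_v}(W_i-\hat p)(S_i-S_v)=-\{p(1-p)+o_p(1)\}|\mathcal C_v|,
\]
uniformly in $v$ and $p\in[a,1-a]$. Also, $X_v(t)=0$ unless $|t-S_v|\le K$. So for a constant $c_2>0$, with probability tending to one, at least half of the centers satisfy $\max_t|X_v(t)|\ge c_2d$.

\emph{Anti-concentration.} Let $Q(X,\lambda)=\sup_y\P(y\le X\le y+\lambda)$. The Kolmogorov--Rogozin inequality \citep{rogozin} states that, for independent $X_k$ and a universal constant $C_0$,
\[
Q\Bigl(\sum_kX_k,\lambda\Bigr)\le C_0\Bigl[\sum_k\{1-Q(X_k,\lambda)\}\Bigr]^{-1/2}.
\]
Condition on $W$ and take $\lambda=c_2d/2$. For each center just described, $X_v(t_{vl})$ takes both the value zero and a value of modulus at least $c_2d$, each with probability at least $1/(d+1)$. Hence $Q(T_n,\lambda)=O(d/\sqrt{Ln})$. Covering $[-z\sqrt n,z\sqrt n]$ by $O(\sqrt n/d)$ intervals of length $\lambda$ and averaging over $\Pi$ and $W$ gives
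\[
\P(|T_n|\le z\sqrt n)\le\varepsilon+C_2/\sqrt L+o(1),
\]
where $C_2$ does not depend on $L$. Some deterministic choice of the $t_{vl}$ satisfies the same bound. For small $\varepsilon$ and large $L$, \eqref{cover2} shows that (b) fails. \qed

\subsection{Proof of Proposition \ref{fixed}}

Split $[n]$ into $K$ intervals whose sizes differ by at most one, and make each a clique. These graphs converge to a block-diagonal kernel. Let $Y_i=o_i+1\{R_i>p\}$. The standardized numbers of treated units in the cliques, $\zeta_1,\dots,\zeta_K$, converge to independent standard normal variables. With probability tending to one, $1\{R_i>p\}=1\{\zeta_k>0\}$ for all $i$ in clique $k$. Therefore
\[
\frac{T_n}{\sqrt{np(1-p)}}=\frac1{\sqrt K}\sum_{k=1}^K(\zeta_k-\bar\zeta)1\{\zeta_k>0\}+\xi_n+o_p(1),
\]
where $\xi_n$ is the contribution of the $o_i$ and satisfies $\E_p[\xi_n^2]\le1$. By the law of large numbers, the limit of the first term tends to infinity in probability as $K\to\infty$. Outcomes lie in $[0,2]$, so the right side of \eqref{cover} is at most $z\sqrt n$. The variation of $o_i$ within cliques ensures that $1/\hat V_n=O_p(1)$. Taking $K$ large completes the proof. \qed

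\subsection{Proof of Proposition \ref{impossible}}

\emph{The graphs.} We start with a $K$-regular graph on $m$ vertices whose nontrivial eigenvalues are $o(K)$ in absolute value, where $K\to\infty$, $K/m\sim\rho_n$ and $K=o(n\rho_n^2)$. If $\rho_n=1$, take a slowly growing complete graph. Otherwise, recall that for each even $K\ge4$ and all large $m$, there is a $K$-regular graph on $m$ vertices with nontrivial eigenvalues at most $2\sqrt{K-1}+1$ in absolute value \citep{friedman}. Take $m=\lceil K/\rho_n\rceil$ and let $K$ grow slowly enough.

Split the units into $m$ blocks whose sizes differ by at most one, and join two units when their blocks are adjacent. Since $n/m\to\infty$, all degrees are $(1+o(1))n\rho_n$. For $S,T\subseteq[n]$, applying the eigenvalue bound to the vectors of block counts gives
\[
\Bigl|\sum_{i\in S,\,j\in T}G_n(i,j)-\frac Km|S||T|\Bigr|\le o(K)\cdot m(2n/m)^2=o(n^2\rho_n).
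\]
Thus $\rho_n^{-1}G_n\to1$ in cut norm under every labeling.

\emph{The outcomes.} Draw $b_1,b_2,\dots$ independently from the density $\frac{15}{16}(1-t^2)^2$. For $i$ in block $k$, let $f_i(u,r)=u\{b_k+\beta(r-p)\}$. Sorting the blocks by $b_k$ shows that these populations converge to $(1,\ell_\beta)$ almost surely.

All units in block $k$ have the same exposure $R_{(k)}$. The data are therefore a function of $W$ and the $m$ variables $b_k+\beta(R_{(k)}-p)$, which are independent given $W$. The square root of our density is Lipschitz and compactly supported, so its squared Hellinger distance from a shift by $s$ is $O(s^2)$. Squared Hellinger distance is subadditive over independent coordinates. Averaging over the $b_k$, the laws of the data under $\beta$ and under $0$ thus have squared Hellinger distance
\[
O\Bigl(\beta^2\sum_k\E_p[(R_{(k)}-p)^2]\Bigr)=O\Bigl(\frac m{n\rho_n}\Bigr)=O\Bigl(\frac K{n\rho_n^2}\Bigr)=o(1).
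\]

By hypothesis and dominated convergence, $\P(\hat v_n<v_\beta-\varepsilon)\to0$ under the first law for each $\varepsilon>0$. The same then holds under the second law, and it continues to hold for some sequence $\varepsilon_n\to0$. By Markov's inequality and the Glivenko--Cantelli theorem, we can choose deterministic $b_1,\dots,b_m$ for each $n$ such that their empirical distribution converges to the given one and $\P_p(\hat v_n<v_\beta-\varepsilon_n)\to0$ when $f_i(u,r)=ub_k$. These populations converge to $(1,\ell_0)$, as required. \qed

\end{document}
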